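# Solving convex continuous set covering problems up to a boundary layer by boundedly many convex programs

Claude

*Autonomous unpublished manuscript*

**With an application to the trade-off between portfolio size and quality**

**Abstract.** We consider the task of covering a convex body $Y\subset\mathbb R^m$ by $N$ interchangeable objects. The objects are described by constraints that are jointly convex in the parameters and the covered point, and the objective is a convex function of the parameters shared by all objects. This problem is non-convex. We show that, up to a boundary layer of relative width $\delta$, it reduces to a list of convex programs whose number and size are independent of $N$. The best of these programs yields at most $N$ objects that cover $(1-\delta)Y$ and are at least as good as a global solution for $Y$. For fixed $m$, the list has $2^{\mathrm{poly}(1/\delta)}$ members, whatever the number of parameters and constraints. For $m\ge2$, growth exponential in a power of $1/\delta$ is necessary. Without interchangeability, no bound independent of $N$ exists. As $N$ enters each program through a single convex constraint, one list describes the entire trade-off between portfolio size and quality in the same approximate sense.

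**Keywords** Continuous set covering · Semi-infinite programming · Global optimization · Product portfolio optimization · Finite adaptability

## 1 Introduction

In a continuous set covering problem (CSCP), a compact set $Y\subset\mathbb R^m$ has to be covered by $N$ parameterized objects at least cost. Krieg et al. (2022) introduced this class as a model of product portfolio design. There, $Y$ is a continuum of customer demands and each object is the operation area of a product.

We study the case of *interchangeable* products. Each product has its own design $z_i\in\mathbb R^{n_1}$, and all products follow the same model. They share a vector $u\in\mathbb R^{n_0}$, which may contain a guaranteed quality level and the parameters of a common platform. The problem reads

$$
\mathrm{CSCP}_N(Y):\qquad \min_{u,z_1,\dots,z_N} f(u)\quad\text{s.t.}\quad Y\subseteq\bigcup_{i=1}^N P(u,z_i), \tag{1}
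$$

where $P(u,z):=\{y\in\mathbb R^m\mid (u,z,y)\in K\}$ for a given set $K$. We write $M_N(Y)$ for the set of all $u$ that extend to a feasible point of (1), and $\varphi_N(Y)$ for the optimal value, which is $+\infty$ if the problem is infeasible.

**Assumption 1 (Convex model)** The set $K$ is compact and convex, $f:\mathbb R^{n_0}\to\mathbb R$ is convex, and $Y$ is a compact convex set with

$$
Q\subseteq Y\subseteq\kappa Q,\qquad Q:=[-1,1]^m,\quad \kappa:=m^2. \tag{2}
$$

This assumption is in force throughout. By the theorem of John (1948), every convex body satisfies (2) in suitable affine coordinates, so (2) only fixes the coordinates. For a box, one can take $Y=Q$. Assumption 1 admits minimal ball covering and, in logarithmic variables, product models given by posynomial inequalities. It does not make (1) convex, because of the union in the constraint.

Krieg et al. (2022) treat CSCP as a semi-infinite program. They combine the adaptive discretization of Blankenship and Falk (1976) with entropic smoothing and solve the subproblems locally. They name two obstacles to a global solution: binary variables are needed for every discretization point, and permuting the products creates a large symmetry. They also observe that larger portfolios have more local optima, and they suspect that their method gets stuck for this reason. Globalization is left for future work, as is the mixed-integer bicriteria problem in which $N$ is minimized too. General global methods for semi-infinite programs, such as that of Djelassi and Mitsos (2017), solve non-convex subproblems whose dimension grows with $N$.

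For polyhedral data, (1) is the finite adaptability problem of robust optimization with right-hand side uncertainty. Bertsimas and Caramanis (2010) proved it NP-hard in general, already for $N=2$, and Subramanyam et al. (2020) developed a branch-and-bound method. Kedad-Sidhoum et al. (2023) reduce the cases $N\le3$ and $m=1$ to finitely many linear programs. Cardinal et al. (2025) give a polynomial algorithm when $N$ and all dimensions are fixed. Rezaei et al. (2026) obtain convergence rates as $N\to\infty$, with the fully adjustable value as the benchmark.

More is known for objects of prescribed shape. Hochbaum and Maass (1985) gave approximation schemes for covering finite point sets by balls, and Aamand et al. (2026) give one for covering polygons by small pieces. The asymptotics of disc coverings go back to Kershner (1939); see also Gruber (2004) and Birgin et al. (2024). In (1), however, the shapes are unknown. They vary with the location, may be arbitrarily thin, and are coupled through $u$.

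The main result of this article is that the number of convex pieces needed to approximate (1) does not grow with $N$. For $0<\delta<1$ we construct a finite list $\mathcal L$ of *layouts*, which depends only on $Y$ and $\delta$. Each layout $L$ defines a convex program, and the sets $M_N^L$ of vectors $u$ that are feasible in these programs satisfy

$$
M_N(Y)\ \subseteq\ \bigcup_{L\in\mathcal L}M_N^L\ \subseteq\ M_N\big((1-\delta)Y\big)
$$

for every convex model and every $N$ (Theorem 1). Neither the number of products nor the objective value is relaxed. For fixed $m$, each program has only $\mathrm{poly}(1/\delta)$ design vectors. No Lipschitz constant, constraint qualification or bound on aspect ratios is needed. We are not aware of an earlier global guarantee for (1) whose effort is polynomial in both $N$ and the number of parameters when $m\ge2$. For polyhedral data and fixed $m$ and $\delta$, ours is polynomial even in $\log N$.

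The proof borrows two ideas. We average over the position of a window, as in the shifting technique of Hochbaum and Maass (1985). We also interpolate between a few designs, in the spirit of the decision rules of Ben-Tal et al. (2004). The new step is to let the grid that discretizes $Y$ be a variable of the convex program. If its basis is triangular, the bound on the number of products is a convex constraint.

Section 2 introduces the convex programs and compares their feasible sets with that of (1). Section 3 contains the algorithm, its guarantee, and bounds on the effort. Section 4 treats examples and the trade-off between size and quality, and Sect. 5 concludes.

## 2 Solution approach: consider CSCP as a family of convex programs

We write $\|\cdot\|$ for the maximum norm. By (2) and convexity,

$$
\lambda Y+\mu Q\subseteq(\lambda+\mu)Y\qquad(\lambda,\mu\ge0). \tag{3}
$$

For fixed $u$, a set $T\subset\mathbb R^m$ is called *servable* if $T\subseteq P(u,z)$ for some $z$. The convexity of $K$ immediately gives the following.

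**Lemma 1** *If $T_j\subseteq P(u,z_j)$ for finitely many $j$, and $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, then $\sum_j\lambda_jT_j\subseteq P(u,\sum_j\lambda_jz_j)$. In particular, convex combinations of servable sets are servable.*

Hence a slightly shrunken operation area can be both thickened and moved. This allows us to take an economical part of a given covering and repeat it periodically. The repetition takes place only in the directions in which the operation areas are thin. It needs a few additional products, and these are saved near the boundary of $Y$.

### 2.1 Approximations of CSCP

Fix $0<\delta<1$ and define

$$
\begin{gathered}
\theta:=\frac{\delta}{16},\qquad \beta:=\frac1{2m(\kappa+1)},\qquad \Lambda:=\frac{2^m}{\theta\beta},\qquad \alpha:=\frac13\Big(\frac{\theta}{2\kappa\Lambda}\Big)^m,\\
s:=\Big\lceil\frac{8m\Lambda}{\alpha}\Big\rceil,\qquad \varepsilon:=\frac{\alpha\theta}{8m},\qquad \omega:=\frac{\varepsilon}{ms},\qquad R:=\frac{2^m\kappa}{\omega}+1,\qquad \gamma:=\frac{\theta}{mR}.
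\end{gathered}
$$

For fixed $m$, these numbers and their reciprocals are polynomially bounded in $1/\delta$. They satisfy $\varepsilon\le\theta$, $\ \omega<\theta/\Lambda$, and

$$
\Big(1+\frac{2\varepsilon}{\theta}\Big)^m\Big(1+\frac{2\Lambda}{s}\Big)^m\le\Big(1+\frac{\alpha}{4m}\Big)^{2m}\le 1+\alpha. \tag{4}
$$

**Frames.** A *frame of type* $\ell\in\{0,\dots,m\}$ is a lower triangular matrix $W\in\mathbb R^{m\times m}$ with diagonal entries $w_j>0$ such that

$$
|W_{ij}|\le w_j\le\theta/m\ \ \text{for all } i,j,\qquad w_j\ge\omega\ \ \text{for } j\le\ell,\qquad w_j\le\omega\ \ \text{for } j>\ell. \tag{5}
$$

Its columns will be the basis of the grid. The number of thin directions is $k:=m-\ell$. Let $A$ consist of the first $\ell$ columns of $W$, let $B$ be the lower right $k\times k$ block, and let $J:\mathbb R^k\to\mathbb R^m$ be the map $t\mapsto(0,t)$. For $a\in\mathbb R^\ell$ and $b\in\mathbb R^k$ we have

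$$
W(a,b)=Aa+JBb,\qquad \|Aa\|\le\theta\|a\|,\qquad \|Bb\|\le\frac{\varepsilon}{s}\|b\|. \tag{6}
$$

We use the conventions that $\mathbb R^0=\{0\}$ has volume one and that an empty matrix has determinant one.

**Definition 1 (Layout)** A *layout* $L$ consists of the following data.

1. An ordering of the coordinates of $\mathbb R^m$, to which the remaining data refer, and a type $\ell$.
2. A matrix $\hat A\in\mathbb R^{m\times\ell}$ with entries in $\gamma\mathbb Z\cap[-1,1]$. It determines the index set
$$
I:=\{(a,q)\in\mathbb Z^\ell\times\mathbb Z^k\mid \|a\|\le R,\ \hat Aa+\theta Jq\in(1-13\theta)Y\}.
$$
3. For each $q$ that occurs in $I$, a partition $\mathcal S_q$ of
$$
\Omega_q:=\{(a,b)\mid (a,q)\in I,\ b\in\{0,\dots,s-1\}^k\}
$$
into nonempty sets, called *tiles*.

A frame *fits* $L$ if it has type $\ell$ and all entries of $A-\hat A$ have modulus at most $\gamma$. The set of all layouts is $\mathcal L=\mathcal L(Y,\delta)$.

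Note that $(0,0)\in I$. For a layout, put

$$
T_q:=\theta q+[-\varepsilon,\theta+\varepsilon]^k,\qquad \rho:=\Big(\frac{\theta+2\varepsilon}{s}\Big)^k\sum_q|\mathcal S_q|>0.
$$

The associated program has the variables $u$ and $W$, and one *master design* $z_{q,S,v}$ for each $q$, each tile $S\in\mathcal S_q$ and each vertex $v$ of the cube $T_q$:

$$
\begin{aligned}
\mathrm{CP}_L(N):\quad \min\ & f(u)\\
\text{s.t. }& W\text{ fits }L, &&\text{(7a)}\\
&\big(u,\ z_{q,S,v},\ Jv+W(p+e)\big)\in K\quad\text{for all }q,S,v,\ p\in S,\ e\in\{0,1\}^m, &&\text{(7b)}\\
&\det B\ge\rho/N. &&\text{(7c)}
\end{aligned}
$$

This program is convex. Condition (7a) is linear, and the strict inequalities $w_j>0$ follow from the other constraints. In (7b), an affine function of the variables is required to lie in $K$. For $k\ge1$, condition (7c) is equivalent to

$$
(w_{\ell+1}\cdots w_m)^{1/k}\ \ge\ \rho^{1/k}N^{-1/k}, \tag{8}
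$$

and the geometric mean is concave. For $k=0$, it reads $N\ge\rho$. The feasible set is compact. Its projection onto the variable $u$ is denoted by $M_N^L$.

**Lemma 2** *There is a constant $c_m$, depending only on $m$, such that $|\mathcal L|\le 2^{(2/\delta)^{c_m}}$ and each program has at most $(2/\delta)^{c_m}$ master designs and constraints (7b).*

*Proof* Every $(a,q)\in I$ satisfies $\|a\|\le R$ and $\theta\|q\|\le\kappa+mR$. Hence $\sum_q|\Omega_q|\le E$ for an integer $E$ that is polynomially bounded in $1/\delta$. There are at most $2^mE$ master designs, $4^mE$ constraints (7b), and $(m+1)!\,(2/\gamma+1)^{m^2}E^E$ layouts. □

### 2.2 Feasible sets

For a frame $W$, the linear map $(a,t)\mapsto Aa+Jt$ is bijective, with determinant $\det W/\det B$. Therefore the *cells*

$$
C(a,q):=A\big(a+[0,1]^\ell\big)+\theta J\big(q+[0,1]^k\big),\qquad (a,q)\in\mathbb Z^\ell\times\mathbb Z^k,
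$$

cover $\mathbb R^m$ and have disjoint interiors. Each has volume $\theta^k\det W/\det B$. The next lemma involves only items 1 and 2 of Definition 1.

**Lemma 3** *If $W$ fits $L$, then*
$$
(1-\delta)Y\subseteq\bigcup_{(a,q)\in I}C(a,q)\subseteq(1-10\theta)Y.
$$

*Proof* If $\|a\|\le R$, then $\|Aa-\hat Aa\|\le m\gamma R=\theta$. By (6), every point of $C(a,q)$ is then within distance $3\theta$ of $\hat Aa+\theta Jq$. Together with (3), this proves the second inclusion.

Let $y=Aa'+Jt\in(1-16\theta)Y$. The first $\ell$ rows of this equation and (5) give
$$
w_j|a'_j|\le\kappa+\sum_{i<j}w_i|a'_i|\qquad(j\le\ell).
$$
By induction, $w_j|a'_j|\le2^{j-1}\kappa$, and so $\|a'\|\le R-1$. Put $a:=\lfloor a'\rfloor$ and $q:=\lfloor t/\theta\rfloor$, componentwise. Then $y\in C(a,q)$ and $\|a\|\le R$. Moreover, $\hat Aa+\theta Jq\in y+3\theta Q\subseteq(1-13\theta)Y$. Thus $(a,q)\in I$. □

We first show how a feasible point of a convex program is expanded into a portfolio.

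**Proposition 1** *For every layout $L$ and every $N\in\mathbb N$, we have $M_N^L\subseteq M_N((1-\delta)Y)$.*

*Proof* Take a feasible point of $\mathrm{CP}_L(N)$. For each $q$, let
$$
G_q:=\{t\in sB\mathbb Z^k\mid t+sB[0,1]^k\subseteq T_q\}.
$$
The parallelepipeds $t+sB[0,1]^k$ with $t\in sB\mathbb Z^k$ cover $\mathbb R^k$ and have disjoint interiors. By (6), their diameter is at most $\varepsilon$. Hence those with $t\in G_q$ cover $\theta(q+[0,1]^k)$. A comparison of volumes gives
$$
|G_q|\le\frac{(\theta+2\varepsilon)^k}{s^k\det B}.
$$

Write each $t\in G_q$ as a convex combination $t=\sum_v\lambda_v(t)v$ of the vertices of $T_q$. Define

$$
z(q,S,t):=\sum_v\lambda_v(t)\,z_{q,S,v}\qquad(S\in\mathcal S_q,\ t\in G_q). \tag{9}
$$

The number of these designs is $\sum_q|\mathcal S_q||G_q|\le\rho/\det B\le N$.

By (7b) and Lemma 1, the convex set $P(u,z(q,S,t))$ contains $Jt+W(p+e)$ for all $p\in S$ and $e\in\{0,1\}^m$. It therefore contains $Jt+W(S+[0,1]^m)$. If $(a,q)\in I$, the union of these sets over $S\in\mathcal S_q$ contains
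$$
A\big(a+[0,1]^\ell\big)+J\big(t+sB[0,1]^k\big).
$$
The further union over $t\in G_q$ contains $C(a,q)$. Lemma 3 completes the proof. □

The converse is the central step. It shows that every covering can be replaced by one of this periodic form.

**Proposition 2** *Let $u\in M_N(Y)$. Then there is a layout $L$ with $u\in M_N^L$. If this layout has $k\ge1$, the feasible point can be chosen with $\det B\ge(1+\alpha)\rho/N$.*

*Proof* Let $z_1,\dots,z_N$ be designs whose operation areas cover $Y$. Put $P_i:=P(u,z_i)\cap Y$ and discard the indices with $P_i=\emptyset$. Note that every point of $Y$ is servable.

*1. Construction of the frame.* Let
$$
D:=\operatorname{conv}\bigcup_i(P_i-P_i)\subseteq 2\kappa Q.
$$
This set is compact, convex and symmetric. It has the origin in its interior, because some $P_i$ has positive volume. By Lemma 1, for each $d\in D$ there is a servable segment $[y,y+d]\subseteq Y$.

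For $j=1,\dots,m$ in turn, choose a vector $d_j$ of maximal norm $r_j$ in $D\cap\{y_1=\dots=y_{j-1}=0\}$. Reorder the coordinates $j,\dots,m$ and, if necessary, change the sign of $d_j$, so that its $j$th coordinate equals $r_j$. In the final ordering, $V:=(d_1,\dots,d_m)$ is lower triangular, with
$$
|V_{ij}|\le V_{jj}=r_j,\qquad 2\kappa\ge r_1\ge\dots\ge r_m>0.
$$

Write a given $d\in D$ as $d=\sum_j\sigma_jd_j$. We claim that $|\sigma_j|\le2^{j-1}$. Suppose this holds for all smaller indices. Then $d-\sum_{i<j}\sigma_id_i$ belongs to $2^{j-1}D$. Its first $j-1$ coordinates vanish, and its $j$th coordinate is $\sigma_jr_j$. The maximality of $r_j$ proves the claim. Consequently,

$$
D\subseteq2^mVQ. \tag{10}
$$

Average servable segments in $Y$ with the difference vectors $d_1,\dots,d_m$, using equal weights. This gives a servable set $\bar y+\frac1{2m}VQ$ with $\bar y\in Y$. The point $-\bar y/\kappa$ lies in $Q\subseteq Y$. Combining the set and the point with the weights $1/(\kappa+1)$ and $\kappa/(\kappa+1)$, we find that

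$$
\beta VQ\ \text{ is servable.} \tag{11}
$$

Put $W:=\theta\beta V$. Its diagonal is nonincreasing and bounded by $2\kappa\theta\beta\le\theta/m$. So $W$ is a frame of type $\ell:=|\{j\mid w_j\ge\omega\}|$. Let $\hat A$ arise from $A$ by rounding each entry towards zero to a multiple of $\gamma$. This fixes items 1 and 2 of the layout, and (7a) holds.

*2. Thickening and moving the objects.* The sets $P_i':=(1-3\theta)P_i$ cover $(1-3\theta)Y$. By (10),

$$
P_i'-P_i'\subseteq\Lambda WQ,\qquad\text{and hence}\qquad \operatorname{vol}P_i'\le\Lambda^m\det W. \tag{12}
$$

For $\|h\|\le2\theta$, Lemma 1 and (11) show that

$$
P_i'+WQ+h=(1-3\theta)P_i+\theta\,(\beta VQ)+2\theta\Big\{\frac{h}{2\theta}\Big\}\quad\text{is servable.} \tag{13}
$$

This already settles the case $k=0$. There is then a single $q$. For each $p\in\Omega_q$, Lemma 3 provides an index $i(p)$ with $Wp\in P'_{i(p)}$. Take the nonempty fibers of $p\mapsto i(p)$ as tiles. Then $\rho\le N$, and (13) with $h=0$ yields designs satisfying (7b). From now on, let $k\ge1$.

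*3. Saving products at the boundary.* Call $i$ *inner* if $P_i'$ meets $(1-9\theta)Y$. Let $N_{\rm in}$ be the number of inner indices, and put $F:=(2\kappa)^m/\det W$. We show that

$$
N_{\rm in}+3\alpha F\le N. \tag{14}
$$

Let $\pi(y)$ be the last coordinate of $W^{-1}y$. Let $y^*$ maximize this linear function on $Y$, with value $H$. The last unit vector belongs to $Y$, so
$$
H\ge1/w_m\ge1/\omega>\Lambda/\theta.
$$
The set
$$
Z:=(1-4\theta)y^*+\theta\,\{y\in Q\mid\pi(y)\ge0\}
$$
lies in $(1-3\theta)Y$ and has volume $(2\theta)^m/2\ge\theta^m$.

We have $\pi\ge(1-4\theta)H$ on $Z$ and $\pi\le(1-9\theta)H$ on $(1-9\theta)Y$. These bounds differ by more than $\Lambda$. By (12), $\pi$ varies by at most $\Lambda$ on each $P_i'$. Thus $Z$ is covered by sets $P_i'$ whose index is not inner. By (12) again, there are at least $\theta^m/(\Lambda^m\det W)=3\alpha F$ of them. This proves (14).

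*4. Choice of the periodic patterns.* For each inner $i$, fix a point $Aa_i+J\tau_i\in P_i'$, where $a_i\in\mathbb R^\ell$ and $\tau_i\in\mathbb R^k$. For $t\in\mathbb R^k$, let
$$
\nu(t):=\big|\{i\text{ inner}\mid \tau_i-t\in B[-\Lambda,s+\Lambda]^k\}\big|.
$$
For each $q$, choose a minimizer $t_q$ of $\nu$ on the cube $\theta(q+[0,1]^k)$. It exists because $\nu$ takes finitely many values. The cubes have disjoint interiors, so

$$
\theta^k\sum_q\nu(t_q)\le\int_{\mathbb R^k}\nu(t)\,dt=N_{\rm in}(s+2\Lambda)^k\det B. \tag{15}
$$

Let $p=(a,b)\in\Omega_q$. By (6), the point $Jt_q+Wp=(Aa+Jt_q)+JBb$ is within distance $\varepsilon\le\theta$ of $C(a,q)$. By Lemma 3 and (3), it lies in $(1-9\theta)Y$. It therefore belongs to $P_i'$ for some inner index $i=i(q,p)$. Let $\mathcal S_q$ consist of the nonempty fibers of $p\mapsto i(q,p)$. This completes the layout.

For $i=i(q,p)$, the vector
$$
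(Aa_i+J\tau_i)-(Jt_q+Wp)=W\big(a_i-a,\ B^{-1}(\tau_i-t_q)-b\big)
$$
lies in $P_i'-P_i'$. By (12), $B^{-1}(\tau_i-t_q)\in[-\Lambda,s+\Lambda]^k$. So $i$ is counted by $\nu(t_q)$, and

$$
|\mathcal S_q|\le\nu(t_q). \tag{16}
$$

Now let $S\in\mathcal S_q$ be the fiber of $i$, and let $v$ be a vertex of $T_q$. The vector $h:=J(v-t_q)$ has norm at most $\theta+\varepsilon\le2\theta$. For $p\in S$ and $e\in\{0,1\}^m$,
$$
Jv+W(p+e)=(Jt_q+Wp)+We+h\in P_i'+WQ+h.
$$
By (13), there is a design $z_{q,S,v}$ that satisfies (7b).

*5. Bound on the number of products.* From (15), (16) and (4) we get
$$
\frac{\rho}{\det B}\le\Big(1+\frac{2\varepsilon}{\theta}\Big)^k\Big(1+\frac{2\Lambda}{s}\Big)^kN_{\rm in}\le(1+\alpha)N_{\rm in}.
$$
For a second bound, note that $\sum_q|\mathcal S_q|\le s^k|I|$. The cells indexed by $I$ lie in $\kappa Q$, so $\theta^k|I|\le F\det B$. Therefore
$$
\frac{\rho}{\det B}\le\Big(1+\frac{2\varepsilon}{\theta}\Big)^kF\le(1+\alpha)F.
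$$
Since $(1+\alpha)^2\le1+3\alpha$, inequality (14) gives
$$
(1+\alpha)\frac{\rho}{\det B}\le(1+3\alpha)\min\{N_{\rm in},F\}\le N_{\rm in}+3\alpha F\le N.
$$
This is (7c), with the additional factor claimed. □

## 3 A layout-based algorithm for CSCP

The two propositions lead to the following procedure. It solves no lower level problem and needs no smoothing.

> **Algorithm 1** Solution procedure based on layouts
>
> **input:** $K,f,Y$ satisfying Assumption 1, $N\in\mathbb N$, $0<\delta<1$
>
> 1. For each $L\in\mathcal L(Y,\delta)$, solve the convex program $\mathrm{CP}_L(N)$.
> 2. Let $\psi_N(Y,\delta)$ be the smallest optimal value. If it is $+\infty$, report that (1) is infeasible and stop.
> 3. Expand a solution attaining this value into a portfolio by (9).
>
> **output:** $u$ and at most $N$ designs

### 3.1 Global guarantee of the algorithm

**Theorem 1** *Let $Y$ be a convex body satisfying (2), and let $0<\delta<1$. The list $\mathcal L(Y,\delta)$ has at most $2^{(2/\delta)^{c_m}}$ members, and each associated convex program has at most $(2/\delta)^{c_m}$ master designs and constraints (7b). For every compact convex $K$, in any dimensions $n_0$ and $n_1$, and for every $N\in\mathbb N$,*

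$$
M_N(Y)\subseteq\bigcup_{L\in\mathcal L}M_N^L\subseteq M_N\big((1-\delta)Y\big). \tag{17}
$$

*Consequently, for every convex $f$,*

$$
\varphi_N\big((1-\delta)Y\big)\le\psi_N(Y,\delta)\le\varphi_N(Y). \tag{18}
$$

*If (1) is feasible, Algorithm 1 returns at most $N$ products that cover $(1-\delta)Y$ and satisfy $f(u)\le\varphi_N(Y)$.*

*Proof* The bounds on number and size are Lemma 2. The inclusions (17) are Propositions 2 and 1, and minimizing $f$ over the three sets gives (18). The last statement follows from (18) and the construction in Proposition 1. □

**Remark 1** The lower bounds $\psi_N(Y,\delta)$ converge to $\varphi_N(Y)$ as $\delta\to0$. Indeed, since $K$ is compact, coverings of $(1-\delta)Y$ by $N$ products accumulate at a covering of $Y$.

After rescaling $y$, the theorem also applies to any dilate of $Y$. Running Algorithm 1 on $Y/(1-\delta)$ gives a portfolio that is feasible for (1) itself and has value at most $\varphi_N(Y/(1-\delta))$, provided that this number is finite.

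For small operation areas, the boundary layer can be traded for a small fraction of additional products.

**Corollary 1** *There is a constant $c_m'$ with the following property. Let $\delta\le1/4$. Suppose that (1) has a global solution $(u,z_1,\dots,z_N)$ such that each $P(u,z_i)\cap Y$ has diameter at most $\delta$ and each single point of $2Y$ is servable for $u$. Run Algorithm 1 on $(1+\delta)Y$, with tolerance $\delta/(1+\delta)$ and size $\lfloor(1+c_m'\delta)N\rfloor$. Then the output covers all of $Y$ and has value at most $\varphi_N(Y)$.*

*Proof* Take $V$ from Step 1 of the proof of Proposition 2. Then $r_1\le\delta$, and (10) gives $\operatorname{vol}Y\le2^{m^2}N\det V$.

Tile $\mathbb R^m$ by translates of $\frac\beta4VQ$. These have diameter at most $\delta$. The translates that meet $(1+\delta)Y\setminus Y$ therefore lie in $(1+2\delta)Y\setminus(1-\delta)Y$. Their number is at most
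$$
\frac{\big((1+2\delta)^m-(1-\delta)^m\big)\operatorname{vol}Y}{(\beta/2)^m\det V}\le c_m'\delta N.
$$
Each of them has its center $y$ in $\frac32Y$. It equals $\frac34\{\frac43y\}+\frac14\beta VQ$ and is thus servable by (11). Adding these products gives a covering of $(1+\delta)Y$ with the same $u$. Now apply Theorem 1. □

### 3.2 Computational effort

For polyhedral data, the computation can be done in exact arithmetic. A feasible point of $\mathrm{CP}_L(N)$ serves as a short description of the portfolio (9).

**Theorem 2** *Fix $m$. Let $K$ and $Y$ be rational polytopes given by inequalities, with $Y$ satisfying (2). Let $f$ be linear and rational, and let $1/\delta$ be an integer. One can either compute a feasible point of some $\mathrm{CP}_L(N)$ with $f(u)\le\varphi_N(Y)$, or correctly report that (1) is infeasible. The time needed is $2^{\mathrm{poly}(1/\delta)}$ times a polynomial in the input length and $\log N$.*

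*Proof* Only (7c) is nonlinear, and only for $k\ge1$. Let $g:=\lceil2m/\alpha\rceil$, and consider the numbers $j2^{-i}$ with integers
$$
g\le j\le2g,\qquad 0\le i\le\log_2(2gN/\rho).
$$
For each $w\in[\rho/N,1]$, one of these numbers $\underline w$ satisfies $\underline w\le w\le(1+1/g)\underline w$.

For each tuple $(\underline w_{\ell+1},\dots,\underline w_m)$ of such numbers with product at least $\rho/N$, replace (7c) by the constraints $w_j\ge\underline w_j$ for $j>\ell$. Since $\rho\ge(\theta/s)^m$, this gives $\mathrm{poly}(1/\delta,\log N)$ linear programs of polynomial size per layout. Their feasible points are feasible for $\mathrm{CP}_L(N)$.

The point from Proposition 2 satisfies $1\ge w_j\ge\det B\ge(1+\alpha)\rho/N$ for $j>\ell$. As $(1+1/g)^m\le1+\alpha$, it is feasible for one of these linear programs. It therefore suffices to solve them all. □

The dependence on $\delta$ in Theorem 1 is optimal up to the value of the exponent $c_m$. The proof uses a midpoint argument of the kind employed by Lubin et al. (2022).

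**Theorem 3** *Let $m\ge2$, and let $Y$ be a Euclidean ball centered at the origin. There is $c_m''>0$ such that, for every sufficiently small $\delta$, some convex model has the following property. Every family of convex sets whose union lies between $M_2(Y)$ and $M_2((1-\delta)Y)$ has at least $2^{c_m''\delta^{-(m-1)/2}}$ members.*

*Proof* By scaling, we may take the unit ball. Put $h:=5\delta$. Choose unit vectors $y^1,\dots,y^n$ with pairwise Euclidean distances greater than $2\sqrt{2h}$. A maximal such system has $n$ of order $\delta^{-(m-1)/2}$. The cap $\{y\in Y\mid\langle y,y^a\rangle\ge1-h\}$ lies within Euclidean distance $\sqrt{2h}$ of $y^a$. Hence these caps are pairwise disjoint.

Let $\mathcal F$ be the family of the $2^{n-1}-1$ proper subsets of $\{1,\dots,n\}$ that contain $1$. Let $u^S$, $S\in\mathcal F$, be the unit vectors of $\mathbb R^{\mathcal F}$. Let $X$ be the convex hull of all points $(u^S,\mathbf 1_S)$ and $(u^S,\mathbf 1_{S^c})$. Define
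$$
K:=\{(u,z,y)\in X\times Y\mid\langle y,y^a\rangle\le1-h+hz_a,\ a=1,\dots,n\}.
$$
Each point of $Y$ lies in at most one cap. Thus the designs $\mathbf 1_S$ and $\mathbf 1_{S^c}$ show that $u^S\in M_2(Y)$.

Now let $u=(u^S+u^T)/2$ with $S\ne T$. Every $z$ with $(u,z)\in X$ is the midpoint of a point of the segment $[\mathbf 1_S,\mathbf 1_{S^c}]$ and a point of the segment $[\mathbf 1_T,\mathbf 1_{T^c}]$. If $S$ or $T$ separates two indices $a$ and $b$, it follows that $z_a+z_b\le3/2$. On the other hand, $(1-\delta)y^a\in P(u,z)$ requires $z_a\ge4/5$. So no product serves both $(1-\delta)y^a$ and $(1-\delta)y^b$.

The common refinement of the two distinct bipartitions has at least three blocks. Hence there are three pairwise separated indices, and $u\notin M_2((1-\delta)Y)$. No convex set of the family can therefore contain two of the points $u^S$. □

In particular, (17) cannot hold for $\delta=0$ with a list whose length depends only on $Y$.

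**The role of symmetry.** Lemma 1 averages the designs of *different* products, which is possible because they follow the same model. The next example shows that this is essential.

**Example 1** Let $m=1$, $Y=[-4n,4n]$ and $x\in X$, where $X\subseteq[0,1]^n$ is a polytope. Consider the $N=2n+2$ objects $[-4n,0]$, $[2n,4n]$ and
$$
[2a-2+x_a,\ 2a-1+x_a],\qquad[2a-1-x_a,\ 2a-x_a]\qquad(a=1,\dots,n).
$$
Each object is given by its own constraints, which are linear in $(x,y)$. Only the two objects with index $a$ meet the interval $(2a-2,2a)$. They cover it if and only if $x_a\in\{0,1\}$.

For every $0\le\delta\le1/2$, the vectors $x$ that give a covering of $(1-\delta)Y$ are therefore exactly those in $X\cap\{0,1\}^n$. For $X=[0,1]^n$, an analogue of (17) needs $2^{N/2-1}$ convex sets. For general $X$, it is NP-hard to distinguish instances in which $Y$ can be covered from those in which $Y/2$ cannot.

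## 4 Application to product portfolios

### 4.1 Example instances

In the following examples, all variables are restricted to sufficiently large boxes.

**Minimal ball covering.** Take $K=\{\|y-z\|_2\le u\}$ and $f(u)=u$. The optimal radius scales with $Y$. Hence Remark 1 gives a covering of all of $Y$ by $N$ balls whose radius is at most $1/(1-\delta)$ times the optimal one.

**Finite adaptability.** Consider a two-stage robust linear program with first-stage decision $x$, continuous recourse $z$ of cost $d^Tz$, and constraints $A_1x+A_2z\le b(y)$, where $b$ is affine. Take $u=(x,t)$ and $f(u)=c^Tx+t$, and add the constraint $d^Tz\le t$. In fixed uncertainty dimension, Theorem 2 matches the optimal value with $N$ recourse plans on the shrunken uncertainty set. The number of plans and the numbers of variables in both stages are arbitrary.

**Posynomial product models.** Many engineering designs are described by posynomial inequalities, which become convex in logarithmic variables (Boyd et al. 2007). A box of positive demands remains a box. Operating variables that may be adjusted to the demand, such as a speed, are projected out, which preserves convexity. Appendix A shows that the pump portfolio problem of Krieg et al. (2022) takes this form once throttling is permitted.

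### 4.2 The trade-off between portfolio size and quality

The layouts do not depend on $N$, and (8) is jointly convex in $W$ and $N>0$. Up to the boundary layer, the bicriteria problem of minimizing $(N,f(u))$ thus splits into boundedly many convex bicriteria problems.

For a layout with $k\ge1$ and for $t>0$, let $\Phi_L(t)$ be the optimal value of $\mathrm{CP}_L$ when $N^{-1/k}$ in (8) is replaced by $t$. As the value function of a convex program, $\Phi_L$ is convex. It is also nondecreasing. For $k=0$, the value of $\mathrm{CP}_L(N)$ is constant for $N\ge\rho$ and infinite otherwise. The curve $N\mapsto\psi_N(Y,\delta)$ is the lower envelope of these step functions and of the curves $\Phi_L(N^{-1/k})$.

This yields a limit law, of the type known for balls, without any smoothness assumption.

**Theorem 4** *Let Assumption 1 hold. Suppose that $\inf_N\varphi_N(\lambda Y)$ has the same finite value $f_\infty$ for all $\lambda$ in an open interval of positive numbers. Then, for all but countably many $\lambda$ in this interval, the limit*
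$$
\lim_{N\to\infty}N^{1/m}\big(\varphi_N(\lambda Y)-f_\infty\big)
$$
*exists in $[0,\infty]$.*

*Proof* Let $a(\lambda)$ and $b(\lambda)$ be the lower and the upper limit. Take $\lambda'<\lambda$ in the interval, and apply Theorem 1 to $\lambda Y$ with $\delta=1-\lambda'/\lambda$. By (18), all programs have value at least $f_\infty$.

We show that $N^{1/m}(\operatorname{val}\mathrm{CP}_L(N)-f_\infty)$ converges in $[0,\infty]$ for each layout. This is clear for $k=0$, and also if $\Phi_L(0+)>f_\infty$. Otherwise $\Phi_L(0+)=f_\infty$. By convexity, $(\Phi_L(t)-f_\infty)/t$ then decreases to a finite limit as $t\searrow0$. Substitute $t=N^{-1/k}$ and multiply by the convergent sequence $N^{1/m-1/k}$ to obtain the claim.

The minimum over the finitely many layouts converges as well. By (18), its limit lies between $b(\lambda')$ and $a(\lambda)$, so $b(\lambda')\le a(\lambda)$. The open intervals $(a(\lambda),b(\lambda))$ are therefore pairwise disjoint, and only countably many of them are nonempty. □

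### 4.3 Products of unequal cost

The bound on the number of products can be replaced by a budget, provided that the product costs have a bounded ratio. Let $\operatorname{cost}(u,z)$ be convex, with values in $[1,\Gamma]$ whenever $P(u,z)\neq\emptyset$. For $b>0$, let $\widetilde M_b(Y)$ be the set of all $u$ for which a finite portfolio of total cost at most $b$ covers $Y$.

**Theorem 5** *Let Assumption 1 and these conditions on the costs hold, and fix $m$. There are $2^{\mathrm{poly}(\Gamma/\delta)}$ convex programs, each with $\mathrm{poly}(\Gamma/\delta)$ master designs, whose feasible vectors $u$ form a set between $\widetilde M_b(Y)$ and $\widetilde M_{(1+\delta)b}((1-\delta)Y)$. These bounds are independent of $b$.*

*Proof* Use the layouts for the tolerance $\delta/\Gamma$, so that $\theta=\delta/(16\Gamma)$. Assign to each tile a price in $\frac\delta4\mathbb Z\cap[1,\Gamma+1]$, in all possible ways. Require that each master design costs at most the price of its tile. In the definition of $\rho$, count each tile with its price, and replace $N$ by $(1+\delta)b$ in (7c).

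By convexity, the designs (9) cost no more than the prices of their tiles. The proof of Proposition 1 thus gives the second inclusion.

For the first inclusion, follow Steps 1, 2 and 4 of the proof of Proposition 2. In the definition of $\nu$, count the index $i$ with the weight $c_i:=\operatorname{cost}(u,z_i)$. The design serving the set (13) has the form $(1-3\theta)z_i+3\theta z'$, where $z'$ is a convex combination of the given designs. Its cost is at most $c_i+3\theta\Gamma\le c_i+\delta/4$. The corresponding tile can therefore be given a price of at most $c_i+\delta/2\le(1+\delta/2)c_i$.

For $k\ge1$, the weighted forms of (15) and (16), together with (4), yield
$$
\frac{\rho}{\det B}\le(1+\alpha)\Big(1+\frac\delta2\Big)\sum_ic_i\le(1+\delta)b,
$$
since $\alpha\le\delta/4$. For $k=0$, each index gives at most one tile, and the same bound holds. □

## 5 Conclusion

For interchangeable products with a jointly convex model and a convex demand set, we reduced continuous set covering to convex programs whose number and size do not depend on the size of the portfolio. The only loss is a boundary layer of the demand set. The permutation symmetry, which hampers general global solvers, is what makes the reduction possible. Theorem 3 and Example 1 show that neither the boundary layer nor the symmetry can be dropped in general.

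The result is structural. The constants of Sect. 2.1 are far too large for a complete enumeration of the layouts, and we report no computations. Every feasible point of a single layout program gives a valid covering of $(1-\delta)Y$, however, so small families of coarser layouts are a natural subject for numerical work. Our arguments do not cover non-convex product models, among them the unthrottled pump, or additive costs with an unbounded ratio.

## A Pump model with throttling

We start from Appendix A of Krieg et al. (2022). A pump has the design point $z=(z_1,z_2)$ and runs at a relative speed $n\in[n_{\min},n_{\max}]$. At the flow $y_1$, put $\xi:=y_1/(nz_1)$. The pump has the efficiency $\eta_{\max}\xi(2-\xi)$ and delivers the head $z_2n^2h(\xi)$, where
$$
h(\xi)=2(1-\lambda)-(1-3\lambda)\xi-\lambda\xi^2=(2-\xi)(1-\lambda+\lambda\xi),\qquad0\le\lambda\le\tfrac13 .
$$
Here we take the first summand of the speed formula in that appendix to be $(1-3\lambda)y_1/(4(1-\lambda)z_1)$. This differs from the printed term and ensures that the design point has speed one.

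A throttle allows the pump to serve any head $y_2\le z_2n^2h(\xi)$. The surplus is lost, so the efficiency is multiplied by $y_2/(z_2n^2h(\xi))$. The factor $2-\xi$ cancels. Hence the demand $y$ is served with efficiency at least $\eta$ if and only if some admissible speed satisfies
$$
\frac{y_2}{z_2n^2}+(1-3\lambda)\xi+\lambda\xi^2\le2(1-\lambda),\qquad
\frac{\eta\,z_2n^2}{y_2}\Big(\lambda+\frac{1-\lambda}{\xi}\Big)\le\eta_{\max}.
$$
Both left-hand sides are posynomials in $(\eta,z,n,y)$. Restrict the variables to compact intervals of positive numbers, pass to logarithms, and project out $\log n$. This gives a compact convex set $K$ with $u=\log\eta$ and $f(u)=-u$. Theorem 1 applies, with the rectangle of demands shrunk about its center on the logarithmic scale. The unthrottled model requires equality in the first inequality and is not covered.
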